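# Shared-Register DFT: Beating the FFT Cache Bound in Exact Arithmetic with One Global Redistribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel Fourier transform pays for arithmetic, cache misses and messages. The PACO algorithm of Guo, Gao and Tang computes an $N$-point DFT on $p$ processors with one global redistribution. Each processor performs $\Theta(\frac Np\log N)$ work and incurs $\Theta(\frac{N}{pB}\kappa)$ misses, where $\kappa=1+\log_M N$ for a cache of size $M$ with blocks of size $B$. These costs are optimal for the Cooley–Tukey graph. We show that they are not optimal for the DFT.

Assume exact complex arithmetic, a tall cache, and a slab decomposition $N=N_1N_2$ with $p\mid N_1$ and $p\mid N_2$. For fixed $\varepsilon>0$ and $j\ge1$, we give a cache-oblivious algorithm with the same single redistribution and $O(\frac Np(\log N)^{1/2+\varepsilon})$ work per processor. It always incurs $O(1+\frac{N}{pB}\kappa)$ misses, and it incurs

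$$O\Big(1+\frac{N}{pB}\,\kappa^{1/2+\varepsilon}\Big)$$

misses whenever $\kappa$ is at least the $j$-fold iterated logarithm of $N$. A variant that knows $M$ attains the latter bound for every $\kappa$. Neither algorithm needs PACO's power-of-two or slab-width assumptions.

## 1 Introduction

The Cooley–Tukey FFT [2] uses $\Theta(N\log N)$ operations. With a tall cache it can be scheduled at the cost of $\Theta(1+\log_M N)$ scans of the data, even when the cache parameters are unknown [4]. No schedule of the same graph does better [5, 6]. PACO [1] attains both bounds on each of $p$ processors while communicating only once.

Recent work has lowered the operation count of exact Fourier transforms [7, 8, 9]. Fewer operations do not by themselves give fewer misses. An algorithm that makes $\sqrt{\log N}$ scans moves more data than the ordinary FFT as soon as $\log M\gg\sqrt{\log N}$. To improve on the FFT for such caches, the saving must be a power of $\log_M N$.

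**Problem setting.** We keep PACO's interface. The input is an $N_1\times N_2$ matrix divided into column slabs. The output is the $N_2\times N_1$ matrix of DFT coefficients, also divided into column slabs. The algorithm presented here, the shared-register DFT (SR-DFT), has the four-step form

$$\text{local DFTs}\ \longrightarrow\ \text{one exchange}\ \longrightarrow\ \text{local DFTs},$$

but its local transforms do not evaluate the FFT graph.

The main idea concerns $K$ transforms acting on $K$ different address fields. We represent all these fields, with overlaps, inside one register that is only $K^{\delta}$ fields wide, for a small constant $\delta$. A single scan can then apply the sum of all $K$ transforms within that register. Commutators and a low-rank mask cancel the effects of the overlaps. About $\sqrt K$ such sums give the product of the transforms.

**Contributions.** In the exact-arithmetic, tall-cache model of Section 2, we obtain the following.

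- We give a shared-register identity for arbitrary invertible factors (Proposition 4).
- We lower the exponent of $\log_M N$ in the cache cost of the DFT from $1$ to $1/2+\varepsilon$, with work exponent $1/2+\varepsilon$ at the same time. The bound is cache oblivious when $\log_M N$ exceeds any fixed iterated logarithm of $N$, and cache aware in the remaining range.
- We show that the volume $N(1-1/p)$ is optimal for the DFT itself, under any balanced unreplicated input ownership and any fixed schedule of continuous messages. In [1] it is proved optimal only for one prescribed permutation.

The exponent $1/2+\varepsilon$ for operation counts is due to OpenAI [8]. The advance here is in data movement.

## 2 Model and Main Result

Let $\omega_n=e^{2\pi\imath/n}$ and $(\Omega_n)_{k,l}=\omega_n^{-kl}$. The task is to compute $y=\Omega_Nx$. Logarithms are binary, $\log^{(0)}x=x$, and $\log^{(j+1)}x=\max\{1,\log\log^{(j)}x\}$.

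**Problem and ownership contract.** Let $N=N_1N_2$ and $p\ge2$, with $p\mid N_1$ and $p\mid N_2$. Processor $\lfloor j_2p/N_2\rfloor$ initially holds $X[j_1,j_2]=x[j_1N_2+j_2]$. Processor $\lfloor k_1p/N_1\rfloor$ must return $Y[k_2,k_1]=y[k_1+k_2N_1]$. Each slab is stored contiguously in row-major order.

**Machine and execution model.** Every processor has an ideal cache of $M\ge2$ items with blocks of $B$ items, where $M=\Omega(B^2)$. An item is a complex number or an $O(\log N)$-bit word. The following have unit cost:

- exact complex arithmetic;
- word operations, including bit counts;
- evaluation of a root of unity of order $O(N)$.

All other preparation of constants and tables is charged. Communication follows the BSP model. As in [1], $W_{\max}$ and $Q_{\max}$ are the largest work and miss count of a processor. Further, $R$ is the number of redistribution rounds, $h$ is the largest number of items a processor sends or receives in a round, and $\mu$ is the total number of items sent.

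**Theorem 1 (Main result).** *Fix $0<\varepsilon<1/2$ and an integer $j\ge1$, and put $\kappa=1+\log_MN$. In the model above, SR-DFT computes the DFT exactly with*

$$R=1,\qquad h=\frac Np\Big(1-\frac1p\Big),\qquad \mu=N\Big(1-\frac1p\Big),\qquad W_{\max}=O\Big(\frac Np(\log N)^{1/2+\varepsilon}\Big).$$

*(a) The cache-oblivious version always has $Q_{\max}=O(1+\frac{N}{pB}\kappa)$. Whenever $\kappa\ge\log^{(j)}N$, it has*

$$Q_{\max}=O\Big(1+\frac{N}{pB}\,\kappa^{1/2+\varepsilon}\Big).\tag{1}$$

*(b) The version that is given $M$ satisfies (1) for every $\kappa$.*

*The constants depend only on $\varepsilon$, $j$ and the tall-cache constant.*

**Scope of optimality.** The values of $R$, $h$ and $\mu$ are optimal in the sense of Proposition 12. For work and misses we claim upper bounds only. The lower bounds of [1] concern the Cooley–Tukey graph and remain valid. PACO also requires powers of two and $N_1/p,\,N_2/p\ge B$; Theorem 1 requires neither.

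## 3 SR-DFT: Many Transforms through One Shared Register

This section is algebraic. An array of $V=2^m$ items is indexed by $m$-bit addresses, and a *field* is a set of address bits. A matrix acts on a field by being tensored with the identity on all other bits. Auxiliary fields are borrowed from the existing address, so they do not enlarge the array.

A *monomial* matrix is a permutation matrix times an invertible diagonal matrix. We write $H=\Omega_2/\sqrt2$.

### 3.1 Two Complementary Low-Rank Matrices

We use a construction of Frankl–Wilson type [12, 13].

**Lemma 2.** *For every $\delta>0$ there is a constant $c$ with the following property. For every $K$ and $r=\lceil cK^\delta\rceil$, there are vectors $u_1,\dots,u_K\in\mathbb F_2^r$ and a rational $K\times K$ matrix $A=\sum_{s=1}^r\alpha_s\beta_s^{\mathsf T}$ such that*

1. *$\langle u_i,u_i\rangle=1$ and $A_{ii}=1$ for all $i$;*
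2. *if $i\ne k$, then $A_{ik}=0$ or $\langle u_i,u_k\rangle=0$.*

*Proof.* Choose a power of two $d\ge2$ with $1/(d+1)\le\delta$. Identify the indices with $K$ distinct words of length $d^2-1$ over an alphabet of size $t=\lceil K^{1/(d^2-1)}\rceil$. Let $g_{ik}$ count the positions at which words $i$ and $k$ agree.

The number $\binom{g_{ik}}{e}$ is an inner product of two $0/1$ vectors. Their coordinates are indexed by a set of $e$ positions together with a pattern on those positions. The total dimension over all $e<d$ is $O_d(t^{d-1})=O_d(K^\delta)$.

Let $u_i$ be the vector for $e=d-1$, reduced modulo two and padded with zeros. By Lucas's theorem, $\langle u_i,u_k\rangle=1$ exactly when $g_{ik}\equiv-1\pmod d$. Set

$$A_{ik}=\prod_{l=1}^{d-1}\frac{g_{ik}+1-ld}{d^2-ld}.$$

This polynomial in $g_{ik}$ is a rational combination of the $\binom{g_{ik}}e$ with $e<d$, which gives the factorization of $A$. Property 1 holds because $g_{ii}=d^2-1$. If $i\ne k$ and $\langle u_i,u_k\rangle=1$, then $g_{ik}=ld-1$ for some $1\le l<d$, so $A_{ik}=0$. ∎

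### 3.2 Kronecker Sums

Let $\nu_1,\dots,\nu_K$ be invertible $2^f\times2^f$ matrices. Suppose the address contains the following disjoint fields:

- *data fields* $\xi_1,\dots,\xi_K\in\mathbb F_2^f$, where $\nu_i$ acts on $\xi_i$;
- *control fields* $c_1,\dots,c_K\in\mathbb F_2^3$, where the first bit $z_i$ of $c_i$ is its *marker*;
- a *shared register* $w\in(\mathbb F_2^f)^r$.

Define the *virtual field* $v_i=\langle u_i,w\rangle\in\mathbb F_2^f$. Since $\langle u_i,u_i\rangle=1$, every $w$ is uniquely $u_iv_i+w'$ with $\langle u_i,w'\rangle=0$. Let $\tilde\nu_i$ apply $\nu_i$ to $v_i$ while keeping $w'$ fixed.

Write $E_i(b\leftarrow a)$ for the matrix unit that takes state $a$ of $c_i$ to state $b$. Let $\sigma_i$ be the matrix unit that takes $z_i=0$ to $z_i=1$. A *step* is one of the following operations:

- a *control step* applies a matrix to the $3K$ control bits;
- an *address step* applies, for each value of the control bits, an invertible $\mathbb F_2$-linear map to the other address bits;
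- an *array step* copies an array or forms a linear combination of two arrays;
- a *shared step* applies $\sum_i\gamma_iE_i(b\leftarrow a)\,\tilde\nu_i^{\pm1}$, for scalars $\gamma_i$.

A shared step involves all $K$ matrices but acts on only $3K+rf$ bits.

**Lemma 3 (Kronecker sums).** *Each of $\sum_i\sigma_i\nu_i$ and $\sum_i\sigma_i^{\mathsf T}\nu_i^{-1}$ can be applied in $O(r^6)$ steps using $O(1)$ arrays. The constants are absolute.*

*Proof.* Say that an operator *belongs to $i$* if it acts only on $(c_i,\xi_i,v_i)$ in the coordinates above. If $\langle u_i,u_k\rangle=0$, then $w$ is uniquely $u_iv_i+u_kv_k+w''$ with $w''$ orthogonal to both vectors. Operators belonging to $i$ and to $k$ then act on disjoint tensor factors, so they commute.

For a family $X=(X_i)$ and $\gamma\in\mathbb C^K$, write $X(\gamma)=\sum_i\gamma_iX_i$. Suppose that $X_i$ and $Y_i$ belong to $i$ for every $i$. With $\circ$ denoting the entrywise product, Lemma 2 gives

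$$\sum_{s=1}^r\big[X(\gamma\circ\alpha_s),\,Y(\beta_s)\big]=\sum_{i,k}\gamma_iA_{ik}[X_i,Y_k]=\sum_i\gamma_i[X_i,Y_i].\tag{2}$$

Indeed, each term with $i\neq k$ has either a zero coefficient or a zero commutator.

Let $C_i$ be the address map $w\leftarrow w+u_i\xi_i$, and let $C_i'$ be $\xi_i\leftarrow\xi_i+v_i$. Both belong to $i$, and $C_iC_i'C_i$ exchanges $\xi_i$ with $v_i$. Hence $\nu_i=g_i^{(7)}\cdots g_i^{(1)}$, where

$$(g_i^{(1)},\dots,g_i^{(7)})=(C_i,\ C_i',\ C_i,\ \tilde\nu_i,\ C_i,\ C_i',\ C_i).$$

Fix control states $a\ne b$ and list all eight states as $s_0=a,s_1,\dots,s_7=b$. Put

$$X_i^{(t)}=E_i(s_t\leftarrow s_{t-1})\,g_i^{(t)}.$$

Each $X^{(t)}(\gamma)$ takes at most three steps. For $t=4$ it is a shared step. For any other $t$, the maps $g_1^{(t)},\dots,g_K^{(t)}$ are linear and commute with one another. Let $\Phi$ be the address step that applies $\prod_{i:\,c_i=s_t}g_i^{(t)}$. Then

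$$X^{(t)}(\gamma)=\Phi\Big(\sum_i\gamma_iE_i(s_t\leftarrow s_{t-1})\Big)\Phi^{-1}.$$

Now set $Y_i^{(1)}=X_i^{(1)}$ and $Y_i^{(t)}=[X_i^{(t)},Y_i^{(t-1)}]$. By induction,

$$Y_i^{(t)}=E_i(s_t\leftarrow s_0)\,g_i^{(t)}\cdots g_i^{(1)},$$

because the reversed product in each commutator vanishes, as $s_0\ne s_t$. By (2), one application of $Y^{(t)}(\gamma)$ takes $2r$ applications of sums $Y^{(t-1)}(\cdot)$ and $O(r)$ further steps. Thus $\sum_iE_i(b\leftarrow a)\nu_i$ takes $O(r^6)$ steps. Accumulating the terms of (2) one at a time uses $O(1)$ arrays.

Finally, $\sigma_i$ is the sum of four units $E_i(b\leftarrow a)$ with $a\ne b$, and these pairs do not depend on $i$. The same argument applies to $\sigma_i^{\mathsf T}$ and $\nu_i^{-1}$. ∎

### 3.3 Kronecker Products

A *factor call* applies one matrix $\nu_i^{\pm1}$ to the subarray on which the marker vector $z$ has one fixed value. Its *volume* is the number $V/2^K$ of items in that subarray.

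**Proposition 4 (Kronecker products).** *Let $K$ be even and suppose that $\Delta=\lceil\sqrt{K\ln K}\rceil<K/2$. The operator*

$$J=\prod_{i=1}^K\big(\sigma_i\nu_i-\sigma_i^{\mathsf T}\nu_i^{-1}\big)$$

*can be applied with $O(r^6\Delta)$ steps, factor calls of total volume $O(V)$, and $O(1)$ arrays. The constants are absolute.*

*Proof.* Let $U=\sum_i\sigma_i$. Let $T$ apply $\prod_{i:\,z_i=1}\nu_i$ on the subarray with marker vector $z$. Then $TUT^{-1}$ and $TU^{\mathsf T}T^{-1}$ are the two sums of Lemma 3. Since $\sigma_i^2=0$ and

$$(I+\sigma_i)(I-\sigma_i^{\mathsf T})(I+\sigma_i)=\sigma_i-\sigma_i^{\mathsf T},$$

we have $J=Te^Ue^{-U^{\mathsf T}}e^UT^{-1}$. We show how to apply $Te^UT^{-1}$.

Let $\mathcal E$ be the set of marker vectors whose weight differs from $K/2$ by at least $\Delta$. Hoeffding's inequality gives

$$|\mathcal E|/2^K\le2e^{-2\Delta^2/K}\le2/K^2.$$

Let $P'$ be the coordinate projection onto $\mathcal E$, and let $P=I-P'$. Let $\Pi_\pm$ project onto weight $K/2\pm\Delta$. Put $G_d=\sum_{e\ge0}U^e/(d+e)!$. Because $U$ raises the weight by exactly one,

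$$e^U=P\sum_{d=0}^{2\Delta-1}\frac{U^d}{d!}\,P+\sum_{d=1}^{2\Delta-1}U^d(\Pi_-G_d)+\sum_{d=1}^{2\Delta-1}(G_d\Pi_+)U^d+P'e^UP'.\tag{3}$$

The four terms are $Pe^UP$, $Pe^UP'$, $P'e^UP$ and $P'e^UP'$, in that order.

Conjugate (3) by $T$, which commutes with the projections. Evaluate the first two sums by Horner's rule and the third by successive powers. This uses $O(\Delta)$ applications of $TUT^{-1}$.

The $O(\Delta)$ matrices $\Pi_-G_d$, $G_d\Pi_+$ and $P'e^UP'$ are all supported on $\mathcal E\times\mathcal E$. Conjugating one of them therefore requires $T^{-1}$ and $T$ only on the subarrays indexed by $\mathcal E$. This takes one control step and factor calls of volume at most $2K\cdot2V/K^2$. The total volume is $O(\Delta V/K)=O(V)$.

For $e^{-U^{\mathsf T}}$, replace $U$ by $-U^{\mathsf T}$ and exchange $\Pi_-$ with $\Pi_+$. ∎

### 3.4 From Fourier Matrices to Kronecker Products

For $s\le2^f$, let $F_{s,f}=\Omega_s\oplus I_{2^f-s}$. The inverse of $\Omega_s$ is $\Omega_s$ followed by index negation and division by $s$. Hence

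$$F_{s,f}^{-1}\text{ is a monomial matrix times }F_{s,f}.\tag{4}$$

The next lemma is an in-place form of the chirp and prime-factor reductions [16, 17].

**Lemma 5.** *Let $s\le2^f$. Let $s_1,\dots,s_\ell$ be pairwise coprime, with $s_i\le2^{f_i}$, $\sum_if_i=f+2$ and $S=\prod_is_i\ge2^{f+1}$. Put $G=\bigotimes_iF_{s_i,f_i}$. Then $I_8\otimes F_{s,f}$ is a product of an absolutely bounded number of matrices, each monomial or equal to $I_2\otimes G$ or $H\otimes I$.*

*Proof.* Call such bounded products *admissible*. By (4), $I_2\otimes G^{-1}$ is admissible. For a matrix $Z$ of order $2^{f+2}$, put $L(Z)=\left(\begin{smallmatrix}I&0\\Z&I\end{smallmatrix}\right)$, so that $L(Z+Z')=L(Z)L(Z')$.

With $C=H\operatorname{diag}(3,1)H$ we have

$$C\operatorname{diag}(-4,1)\,C=\begin{pmatrix}-15&-6\\-6&0\end{pmatrix}.$$

Up to monomial factors this is $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, so $L(I)$ is admissible. If $L(Z)$ is admissible, then conjugation shows that $L(G^{-1}ZG)$ is admissible, as is $L(PZQ)$ for monomial $P,Q$.

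A matrix with at most one nonzero entry in each row and column is a sum of two monomial matrices. Therefore $L(PG^{-1}DGQ)$ is admissible for all such matrices $P,Q$ and every diagonal $D$.

The identity

$$\omega_s^{-kl}=\omega_{2s}^{-k^2}\,\omega_{2s}^{(k-l)^2}\,\omega_{2s}^{-l^2}$$

expresses $\Omega_s$, up to diagonal factors, as a submatrix of a circulant of order $S\ge2s$. By the Chinese remainder theorem, $\bigotimes_i\Omega_{s_i}$ diagonalizes that circulant after a reindexing. This Kronecker product is a direct summand of $G$. Thus each of $\pm\Omega_s^{\pm1}$, padded with zeros, has the form $PG^{-1}DGQ$.

Conjugating by permutations, we can perform $Y\leftarrow Y\pm\Omega_s^{\pm1}X$ on any two disjoint lists $X,Y$ of $s$ coordinates. The updates

$$Y\leftarrow Y+\Omega_sX,\qquad X\leftarrow X-\Omega_s^{-1}Y,\qquad Y\leftarrow Y+\Omega_sX$$

send $(X,Y)$ to $(-\Omega_s^{-1}Y,\Omega_sX)$. A monomial matrix turns this into $(\Omega_sX,\Omega_sY)$. Four such pairs account for the eight copies of $\Omega_s$. ∎

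An ordinary FFT computes $D$. Its entries have modulus at most $S$, so $(D+(S+1)I)-(S+1)I$ splits it into invertible diagonals without zero tests.

To choose the $s_i$, we use Ingham's theorem [19] in the form $\pi(x+x^{3/4})-\pi(x)\sim x^{3/4}/\ln x$. Write $f+2=\ell f'+e$ with $e\ge0$, where $f'$ is sufficiently large and

$$2^{f'/4}\ge2\ell.\tag{5}$$

The interval $(2^{f'}-2^{3f'/4},2^{f'}]$ then contains $\ell$ distinct odd primes. Their product is at least $2^{\ell f'}(1-\ell2^{-f'/4})\ge2^{\ell f'-1}$. These primes and the factor $2^e$ satisfy the hypotheses of Lemma 5.

**Proposition 6 (Small Fourier factors).** *Fix $j\ge0$ and let $s\le2^f$. The matrix $F_{s,f}$, tensored with the identity on $o(f)$ further bits, is a product of $O_j(1)$ matrices of two kinds:*

- *monomial matrices;*
- *Kronecker products of identity matrices and matrices $\Omega_{2^a}$ with $a=O_j(\log^{(j)}f)$.*

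*If $b$ bits are involved in all, tables for these matrices can be built in $2^bb^{O(1)}$ operations.*

*Proof.* For $j=0$, or for bounded $f$, apply Lemma 5 with the single factor $s_1=2^{f+2}$. This uses three further bits.

Otherwise take $f'=\lceil8\log f\rceil$ and $\ell=\lfloor(f+2)/f'\rfloor$, so that (5) holds and $e<f'$. Apply the statement for $j-1$ to each of the at most $\ell+1$ factors of $G$, giving each its own further bits. Insert identities so that all these factorizations alternate between the two kinds in the same pattern. Both kinds are closed under Kronecker products, so $G\otimes I$ has a factorization of length $O_j(1)$. Substitute it into Lemma 5.

The Fourier factors have $O_j(\log^{(j-1)}f')=O_j(\log^{(j)}f)$ bits. The number of further bits is $3+(\ell+1)\,o(f')=o(f)$. Sieving, ordinary FFTs and entrywise evaluation of Kronecker products build the tables within the stated time. ∎

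## 4 Local DFT and Redistribution

A routine for instances of $n$ items has *cost* $(w,t)$ if it uses $O(n)$ workspace and, on a contiguous batch of $V$ items in all, performs $O(Vw)$ work and incurs $O(1+Vt/B)$ misses. Put $\kappa_n=1+\log_Mn$. An instance *fits* if $n\le\alpha M$, for a sufficiently small constant $\alpha$. We use two observations throughout.

- If instances fit, the reused workspace stays in cache while the batch streams past. Thus $t=1$.
- If an instance does not fit, then $B=O(\sqrt n)$. An additional $O(\sqrt n)$ misses for that instance can be absorbed.

We may assume that $M$, and hence $M/B$, exceeds any fixed constant. For bounded $M$, the miss bounds below follow from the work bounds.

Scans and rectangular transpositions have cache-oblivious cost $(1,1)$ [4]. Appendix A proves the same for linear address maps.

**Lemma 7.** *An invertible $\mathbb F_2$-linear address map can be applied cache-obliviously at cost $(1,1)$.*

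In particular, we apply a matrix to a field by moving that field to the lowest address bits, processing a contiguous batch, and moving the field back.

### 4.1 Cache-Oblivious Batched Local DFT

Fix $1/2<\theta<1$.

**Lemma 8 (Walsh–Hadamard transform).** *For $n=2^m$, the matrix $H^{\otimes m}$ has cache-oblivious cost $(m^\theta,\kappa_n^\theta)$.*

*Proof.* Choose $\delta$ with $7\delta<\theta-1/2$, and let $K$ be a large even constant. Take $r\le K/2$ from Lemma 2. For $m<12K$, use ordinary butterflies.

Otherwise let $f=\lfloor m/(2K)\rfloor\ge6$. Divide the address into two groups of $Kf$ bits and fewer than $2K$ remaining bits. The remaining bits are transformed directly. The groups are transformed in turn, each borrowing $3K+rf\le Kf$ bits from the other.

Apply Proposition 4 with every $\nu_i$ equal to

$$\nu=\left(\frac1{\sqrt2}\begin{pmatrix}1&\imath\\\imath&1\end{pmatrix}\right)^{\otimes f}.$$

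For $D=\operatorname{diag}(1,\imath)^{\otimes f}$ we have $\nu^{\pm1}=D^{\pm1}H^{\otimes f}D^{\pm1}$. Hence $J$ equals $H^{\otimes Kf}$ up to two diagonal scalings and complementation of the markers.

The matrix $\nu$ is a convolution on $\mathbb F_2^f$, so every $\tilde\nu_i$ is a convolution on the shared register. The single transform $H^{\otimes rf}$ therefore diagonalizes all of them. At frequency $\eta$, the eigenvalue of $\tilde\nu_i$ is $\omega_8^{\,f-2|\langle u_i,\eta\rangle|}$, where $|\cdot|$ is Hamming weight.

A shared step thus consists of two batches of $rf$-bit Walsh–Hadamard transforms, with a constant-size matrix on the control bits between them. That matrix is computed from $\eta$ in constant time. A factor call is a batch of $f$-bit transforms with diagonal scalings. Since $K$ is constant, all other operations have cost $(1,1)$.

Put $\lambda=K/r$. The recursive calls have at most $m/\lambda$ bits. Their total volume is at most $\rho n$, where $\rho=Cr^6\Delta\ge2$ for an absolute constant $C$. Our choice of $\delta$ gives $\rho\le\lambda^\theta$ once $K$ is large enough.

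Work per item and misses per $B$ items both obey

$$t(m)\le\rho\max_{m'\le m/\lambda}t(m')+O(1).$$

For work the recursion stops at a constant $m_0$. For misses it stops at $m_0=\log(\alpha M)$. In either case

$$t(m)=O\big(\rho^{\lceil\log_\lambda(1+m/m_0)\rceil}\big)=O\big((1+m/m_0)^\theta\big).$$

Instances in a batch are processed one at a time, so the workspace sums geometrically to $O(n)$. ∎

**Lemma 9 (Products of small DFTs).** *Let $1\le a_i\le a$, $m=\sum_ia_i$ and $n=2^m$. Then $\bigotimes_i\Omega_{2^{a_i}}$ has cache-oblivious cost*

$$\big(a^{1-\theta}m^\theta,\ \min\{\kappa_n,\ a^{1-\theta}\kappa_n^\theta\}\big).$$

*Proof.* We may assume $a\le m$. Split each $a_i$ into two parts of size at most $\lceil a_i/2\rceil$. Alternate the rounding so that the two totals are $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$, and omit parts of size zero.

Apply one Cooley–Tukey split to all factors simultaneously. This gives two batches of problems of the same form, $O(1)$ bit permutations, and one twiddle diagonal. The diagonal is a Kronecker product, so it is generated by scans of geometrically growing length. The overhead of a split therefore has cost $(1,1)$.

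After $d=\lceil\log a\rceil$ levels, every factor is $\Omega_2$ and Lemma 8 applies. The work per item is $O(2^d\lceil m/2^d\rceil^\theta)=O(a^{1-\theta}m^\theta)$.

Instances fit from a depth $d_0$ with $2^{d_0}=O(\kappa_n)$. If $d_0\le d$, the misses per $B$ items are $O(2^{d_0})=O(\min\{\kappa_n,a\})$. Otherwise $2^d=O(\kappa_n)$, and they are

$$O\Big(2^d\Big(1+\frac{m}{2^d\log M}\Big)^\theta\Big)=O\big(2^{d(1-\theta)}\kappa_n^\theta\big).$$

In each case both claimed bounds hold. ∎

**Proposition 10 (Cache-oblivious local DFT).** *Fix $j\ge1$. For every $n\ge2$, the matrix $\Omega_n$ has cache-oblivious cost*

$$\big((\log n)^\theta\log^{(j)}n,\ \ \min\{\kappa_n,\ \kappa_n^\theta\log^{(j)}n\}\big).$$

*Proof.* Bounded $n$ is trivial. The chirp identity reduces $\Omega_n$, by scans, to three DFTs of length $2^m=\Theta(n)$. Two levels of Cooley–Tukey splitting reduce each of them to transpositions, twiddle scans, and four operators $\Omega_{2^f}\otimes I$ with $f=m/4+O(1)$.

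Factor each such operator by Proposition 6 with parameter $j-1$, borrowing the further bits from the rest of the address. For large $n$, at most $m/3$ bits are involved. Building the tables takes $n^{1/3}(\log n)^{O(1)}=O(\sqrt n)$ operations, which is absorbed.

To apply a monomial factor, place its bits at the top of the address. It then permutes and scales contiguous rows of length at least $2^{2m/3}$. If the instance does not fit, this length is $\Omega(B)$, so the cost is $(1,1)$.

Each remaining factor is covered by Lemma 9 with $a=O(\log^{(j)}n)$. There are only $O_j(1)$ factors. ∎

### 4.2 Cache-Aware Local DFT

For very large caches, we apply Proposition 4 directly to large Fourier factors.

**Proposition 11.** *If $M$ is known, then $\Omega_n$ has cost $((\log n)^{1/2+\varepsilon},\ \kappa_n^{1/2+\varepsilon})$ for every $n\ge2$.*

*Proof.* Put $\theta=1/2+\varepsilon/2$. If $n$ is bounded, if the instance fits, or if $\kappa_n\ge\log^{(3)}n$, use Proposition 10 with $j=4$.

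In the remaining case, reduce as in that proof to operators $\Omega_{2^f}\otimes I$ on $m$-bit addresses, where $f=m/4+O(1)$. Choose $\delta$ with

$$\frac{1/2+7\delta}{1-\delta}\le\frac12+\varepsilon.$$

Let $K$ be the least even integer that is allowed in Proposition 4 and satisfies $K\ge(1+m/\log M)\,r$, with $r$ from Lemma 2. Then $K=O(\kappa_n^{1/(1-\delta)})=O((\log^{(3)}n)^2)$. Consequently,

$$r^6\Delta=O(\kappa_n^{1/2+\varepsilon}),\qquad 2^{O(K)}=(\log n)^{o(1)},\qquad K=o(\log M).$$

Write $f+2=Kf'+e$ with $0\le e<K$. Condition (5) holds with $\ell=K$ for large $n$. By Lemma 5, it suffices to apply

$$G=\Omega_{2^e}\otimes\bigotimes_{i=1}^KF_{s_i,f'},$$

together with $O(1)$ one-bit transforms and monomial matrices. The monomial matrices are handled by rows as before. The factor $\Omega_{2^e}$ fits in cache.

For the other factors, use Proposition 4 with $\nu_i=F_{s_i,f'}$. The $3K+rf'\le m/4+o(m)$ auxiliary bits are available elsewhere in the address. By (4), $J$ differs from $\bigotimes_i\nu_i$ by a monomial matrix on at most $m/3$ bits, which is again handled by rows.

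Our choice of $K$ gives $rf'\le\frac14\log M+O(1)$. After a bit permutation, a shared step therefore works on separate chunks of

$$2^{3K+rf'}\le M^{1/4+o(1)}$$

items. Within a chunk, apply each $\tilde\nu_i^{\pm1}$ by gathering the lines $\{w'+u_iv:v\in\mathbb F_2^{f'}\}$ and using Proposition 10 with $j=2$. All $K$ applications, including their workspace, stay in cache. Hence a shared step incurs $O(n/B)$ misses, with a constant independent of $K$.

The same bound holds for a control step, since its matrix has $64^K=o(M)$ entries. It holds for an address step by Lemma 7, applied to $8^K=O(\sqrt n)$ subarrays. Factor calls also consist of transforms that fit, and their total volume is $O(n)$.

The total is $O(r^6\Delta\,n/B)=O(\kappa_n^{1/2+\varepsilon}n/B)$ misses. The work per item is $2^{O(K)}(\log n)^\theta\log\log n=O((\log n)^{1/2+\varepsilon})$. Preparing the control matrices and primes takes $O(\sqrt n)$ operations. ∎

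### 4.3 Redistribution

The parallel algorithm evaluates the four-step identity [3]

$$Y[k_2,k_1]=\sum_{j_2}\omega_{N_2}^{-k_2j_2}\,\omega_N^{-k_1j_2}\sum_{j_1}\omega_{N_1}^{-k_1j_1}X[j_1,j_2].\tag{6}$$

Each processor executes three phases.

1. Transpose the local slab and apply $\Omega_{N_1}$ to its $N_2/p$ rows. Multiply by $\omega_N^{-k_1j_2}$ and transpose back.
2. Send the $q$-th group of $N_1/p$ consecutive rows to processor $q$. Store the $p$ incoming blocks consecutively in order of their source, and transpose each block. This gives a row-major $N_2\times(N_1/p)$ array indexed by $(j_2,k_1)$.
3. Transpose this array, apply $\Omega_{N_2}$ to its $N_1/p$ rows, and transpose back.

By (6), the result is $Y$ under the required ownership. Every local rearrangement is a scan or a contiguous batch of transpositions. Together they take $O(N/p)$ work and $O(1+N/(pB))$ misses, whatever the slab widths are.

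## 5 Analysis and Optimality

### 5.1 Upper Bounds

*Proof of Theorem 1.* Only Phase 2 communicates. Each processor sends $N/p^2$ items to each of the other $p-1$ processors, which gives $R$, $h$ and $\mu$.

Phases 1 and 3 each process a contiguous batch of $N/p$ items, with transform length at most $N$. For (a), use Proposition 10 with $\theta=1/2+\varepsilon/2$ and parameter $j+1$. This gives

$$W_{\max}=O\Big(\frac Np(\log N)^\theta\log^{(j+1)}N\Big),$$

$$Q_{\max}=O\Big(1+\frac N{pB}\min\{\kappa,\ \kappa^\theta\log^{(j+1)}N\}\Big).$$

The work bound follows because $\log^{(j+1)}N=O((\log N)^{\varepsilon/2})$. If $\kappa\ge\log^{(j)}N$, then $\log^{(j+1)}N\le1+\log\kappa=O(\kappa^{\varepsilon/2})$, which proves (1). For (b), use Proposition 11 instead. ∎

### 5.2 Lower Bound and Exact Scope

**Proposition 12 (Communication volume).** *Consider an exact DFT algorithm in which each processor starts with $N/p$ inputs, without replication, and returns a fixed set of outputs. Suppose the communication schedule is fixed and every transmitted item is a continuous function of the input on some common nonempty open set. Then $\mu\ge N(1-1/p)$, for any number of rounds and any such ownerships.*

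*Proof.* Let processor $q$ hold the inputs $I_q$, return the outputs $O_q$, and receive $h_q$ items in all. Let $\rho_q$ be the rank of the submatrix of $\Omega_N$ with rows $O_q$ and columns outside $I_q$.

Choose $\rho_q$ independent columns of this submatrix and vary only the corresponding inputs. Distinct values produce distinct outputs at $q$, so they must produce distinct received messages. This gives a continuous injection from an open subset of $\mathbb C^{\rho_q}$ into $\mathbb C^{h_q}$. Invariance of domain implies $h_q\ge\rho_q$.

The submatrix has squared Frobenius norm $|O_q|(N-N/p)$ and operator norm at most $\sqrt N$. Hence $\rho_q\ge|O_q|(1-1/p)$. Summing over $q$ proves the claim. ∎

It follows that $R\ge1$ and that the values of $h$ over all rounds sum to at least $\frac Np(1-\frac1p)$. This covers recomputation and coded messages. Coding can therefore reduce the cache traffic of the DFT, but in this class it cannot reduce the communication volume.

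### 5.3 Related Work

The table lists costs up to constant factors under a tall cache, omitting the additive $O(1)$ misses.

| Method | Work per item | Misses per $B$ items | Cache oblivious | Redistributions |
|---|---|---|---|---|
| Frigo et al. [4] | $\log N$ | $\kappa$ | yes | sequential |
| PACO [1] | $\log N$ | $\kappa$ | yes | 1 |
| Theorem 1(a) | $(\log N)^{1/2+\varepsilon}$ | $\kappa$ always; $\kappa^{1/2+\varepsilon}$ if $\kappa\ge\log^{(j)}N$ | yes | 1 |
| Theorem 1(b) | $(\log N)^{1/2+\varepsilon}$ | $\kappa^{1/2+\varepsilon}$ | no | 1 |

Using one exchange for up to $\sqrt N$ processors is established practice [3, 20]. The rank argument in Proposition 12 follows the approach of Abelson [21].

OpenAI [7] obtained a power saving in the logarithm for the exact DFT, and Yao and Liu [9] certify a saving of about $0.003$ in that framework. We take from [7] the strategy of reducing the DFT to in-place transforms on small coprime factors. That work also plays incidence structures over two different fields against each other. The choice of primes just below a power of two follows Harvey and van der Hoeven [18].

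Later work of OpenAI [8] reaches exponent $1/2+\varepsilon$ for integer multiplication and for Fourier circuits on $\mathbb F_\ell^k$, including the Walsh–Hadamard transform. It predicts a long transform from short ones and repairs a small exceptional part. Proposition 4 follows this plan. We know [8] through the accounts in [10, 11], so further ingredients of Section 3 may have counterparts there. We claim no novelty for the operation count in Lemma 8. The use of the middle Hamming weights goes back to Alman and Williams [14], and the commutator technique is in the tradition of Ben-Or and Cleve [15].

The closest result on data movement is due to Li, Li and Liu [10], who use coding to accelerate address interchange and integer sorting. Their gain comes from the ratio $\log M/\log(M/B)$, which is bounded for a tall cache. We know of no earlier DFT algorithm with a power saving in $\log_MN$ under a tall cache.

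### 5.4 Discussion: Why There Are Two Versions

For Walsh–Hadamard factors, one transform diagonalizes all the virtual copies. The recursion can then continue without knowing when its instances fit. For general Fourier factors we have no such simultaneous diagonalization, and our shared step is cheap only when its register fits in cache. Part (b) chooses the register size from $M$. Part (a) first reduces to Walsh–Hadamard factors, which costs the iterated logarithm.

### 5.5 Limitations

The constants are very large, and we make no claim about numerical stability or practical speed. The algorithm uses roots of unity whose orders need not divide $N$. The condition $p\mid N_1,N_2$ remains. For $\kappa<\log^{(j)}N$, the bound (1) is proved only for the version that knows $M$.

### 5.6 Conclusion

In exact arithmetic with a tall cache, a parallel DFT can keep one redistribution of optimal volume while making asymptotically fewer misses than any schedule of the FFT graph. Two questions remain open: whether a single cache-oblivious algorithm achieves (1) for every $\kappa$, and whether the exponent $1/2$ can be lowered.

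## Appendix A. Data Movement: Linear Address Maps

Cache-aware algorithms for these permutations appear in [22]. We give the cache-oblivious argument needed here.

*Proof of Lemma 7.* Let $\pi$ be the map, and let $e_0,e_1,\dots,e_{m-1}$ be the address bits from lowest to highest. Form a basis by deleting from the list

$$e_0,\ \pi^{-1}e_0,\ e_1,\ \pi^{-1}e_1,\ \dots$$

every vector that depends on its predecessors. This takes $m^{O(1)}$ operations, which is absorbed. Enumerate the source addresses in Gray-code order with respect to this basis, and copy each item to its image address. Each move updates the two addresses by one XOR each.

Suppose the instance does not fit. For the analysis, let $2^l$ be the largest power of two not exceeding $\max\{1,\beta B\}$, where $\beta>0$ is a small constant. Let $E$ be the span of the vectors $e_i$ and $\pi^{-1}e_i$ with $i<l$. It is spanned by an initial segment of the basis, so the enumeration visits its cosets one after another. Also $2^l\le|E|\le4^l$.

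Each coset is a union of $|E|/2^l\le2^l$ aligned intervals of length $2^l$, and so is its image. For small $\beta$, all the blocks meeting these intervals fit in the tall cache, together with the first $2l$ basis vectors and their images. A coset therefore costs $O(|E|/2^l)=O(|E|/B)$ misses, including the one further table access needed to reach the next coset. Summing over the cosets proves the lemma. ∎
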